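# Coresets for Gaussian Mixture Models via Hard Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should a sample designed for $k$-means preserve the likelihood of a Gaussian mixture? Lucic, Faulkner, Krause and Feldman proved that it does for all semi-spherical mixtures at once, using the VC theory of networks with exponential gates. We give a short proof that does not need this theory. The cost of a mixture is *exactly* an average of hard clustering costs, each a minimum of $k$ nonnegative quadratics, and relative error guarantees survive averaging. What remains is a question about intersections of halfspaces. We recover the theorem in full, for the same algorithm, and the term $d^4k^6$ in the coreset size improves to $d^2k^3\ln(2k)$.

## 1. Introduction

We revisit the problem of replacing a data set $\mathcal X\subset\mathbb R^d$ by a small weighted subset, a *coreset*, on which every mixture of $k$ Gaussians has nearly the same cost. The main result of Lucic et al. (2018, Theorem 2) concerns mixtures whose covariance eigenvalues lie in $[\lambda,1/\lambda]$. It states that importance sampling guided by $k$-means++ has relative error at most $\varepsilon$ on all such mixtures, with probability at least $1-\delta$, once the number of samples satisfies

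$$m\ \ge\ c\cdot\frac{d^4k^6+k^2\ln\frac1\delta}{\lambda^4\varepsilon^2}.\tag{1}$$

The difficult part is uniformity over the mixtures. The cost of a point is minus the logarithm of a sum of exponentials, and the original proof bounds the pseudo-dimension of these functions. That bound comes from the work of Karpinski and Macintyre (1997), which in turn rests on Khovanskii's theory of fewnomials.

We show that this pseudo-dimension never has to be bounded. A few lines on exponential random variables remove the logarithm and the exponentials at the outset, without any error. The rest of the proof is the familiar argument for $k$-means. Its only outside ingredients are the guarantee for $k$-means++, which is part of the algorithm, and textbook VC theory for families of sets.

## 2. Background and Problem Statement

We first recall the cost that a coreset has to preserve, and then introduce the simpler costs with which we will work.

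### 2.1 The Cost of a Semi-spherical Mixture

Let $\mathcal X$ consist of $n$ points in $\mathbb R^d$, with repeated points treated as separate elements. For $\lambda\in(0,1)$, let $\mathfrak C_\lambda$ be the set of Gaussian mixtures $\theta=[(w_i,\mu_i,\Sigma_i)]_{i=1}^k$ in which every $\Sigma_i$ has its eigenvalues in $[\lambda,1/\lambda]$. Put

$$u_i(x)=\tfrac12(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i),\qquad Z(\theta)=\sum_i\frac{w_i}{\sqrt{|2\pi\Sigma_i|}},\qquad \tilde w_i=\frac{w_i}{Z(\theta)\sqrt{|2\pi\Sigma_i|}},$$

so that $\sum_i\tilde w_i=1$. The negative log-likelihood of a point $x$ is $-\ln Z(\theta)+f_\theta(x)$, where

$$f_\theta(x)=-\ln\sum_i\tilde w_i\,e^{-u_i(x)}$$

is the only part that involves the data. For a function $h$ and a weighted set $\mathcal C=\{(\gamma_j,x_j)\}_j$, we write

$$h(\mathcal X)=\sum_{x\in\mathcal X}h(x),\qquad h(\mathcal C)=\sum_j\gamma_j\,h(x_j).$$

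Thus $f_\theta(\mathcal X)$ is the quantity that Lucic et al. call $\operatorname{cost}(\mathcal X,\theta)$.

**Definition 1** *A weighted set $\mathcal C$ is a $(k,\varepsilon)$-coreset of $\mathcal X$ if $|f_\theta(\mathcal C)-f_\theta(\mathcal X)|\le\varepsilon f_\theta(\mathcal X)$ for every $\theta\in\mathfrak C_\lambda$.*

### 2.2 Hard Costs

A *hard cost* is a function

$$g(x)=\min_{1\le i\le k}\big(a_i+u_i(x)\big),\qquad a_1,\dots,a_k\ge0,$$

where the $u_i$ are as above, with arbitrary means and with covariance eigenvalues in $[\lambda,1/\lambda]$. Each point is assigned to a single component and pays an offset $a_i$ for using it. A minimum of fewer than $k$ terms is also a hard cost, since terms may be repeated.

For a finite set $\mathcal B\subset\mathbb R^d$, let $\mathrm d(x,\mathcal B)=\min_{b\in\mathcal B}\|x-b\|$ and $\phi(\mathcal X,\mathcal B)=\sum_{x\in\mathcal X}\mathrm d(x,\mathcal B)^2$. The optimal $k$-means cost is $\mathrm{OPT}=\min_{|\mathcal B|\le k}\phi(\mathcal X,\mathcal B)$.

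## 3. Coreset Construction

The construction is that of Lucic et al. (2018), unchanged. We restate it, give the guarantee, and describe the idea of the proof.

### 3.1 Importance Sampling via $k$-means++

We assume that $\mathcal X$ has more than $k$ distinct points, so that $\mathrm{OPT}>0$. Otherwise the sampling probabilities below are undefined, and the distinct points, weighted by their multiplicities, already form an exact coreset.

The $k$-means++ algorithm picks one data point uniformly at random. It then adds $k-1$ more, one at a time, choosing $x$ with probability proportional to its squared distance from the points picked so far. Arthur and Vassilvitskii (2007) proved that the resulting set $\mathcal B$ satisfies

$$\mathbb E\,\phi(\mathcal X,\mathcal B)\le 8(\ln k+2)\,\mathrm{OPT}.\tag{2}$$

---

**Algorithm 1** CORESET (Lucic et al., 2018)

1. Set $\alpha=16(\log_2k+2)$ and $p=\lceil\log_2(1/\delta)\rceil$.
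2. Run $k$-means++ independently $p$ times. Keep the output $\mathcal B$ with the smallest value of $\phi=\phi(\mathcal X,\mathcal B)$.
3. Split $\mathcal X$ into cells $\mathcal X_1,\dots,\mathcal X_k$ according to the nearest point of $\mathcal B$, with any rule for ties.
4. For each $j$ and each $x\in\mathcal X_j$, set
$$s(x)=\alpha\,\mathrm d(x,\mathcal B)^2+\frac{2\alpha\,\phi(\mathcal X_j,\mathcal B)}{|\mathcal X_j|}+\frac{2\phi}{|\mathcal X_j|},\qquad q(x)=\frac{s(x)}{s(\mathcal X)}.$$
5. Return $\mathcal C$, consisting of $m$ independent draws from $q$, where a draw $x$ has weight $1/(m\,q(x))$.

---

**Theorem 2** *Let $\delta,\lambda\in(0,1)$, $\varepsilon\in(0,1/2)$ and $k\in\mathbb N$. For an absolute constant $c$ and any*

$$m\ \ge\ c\cdot\frac{d^2k^3\ln(2k)+k^2\ln\frac1\delta}{\lambda^4\varepsilon^2},$$

*Algorithm 1 returns a $(k,\varepsilon)$-coreset of $\mathcal X$ with probability at least $1-\delta$.*

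Since $\ln(2k)\le k$, every $m$ satisfying (1) is covered, so this contains the theorem of Lucic et al.

### 3.2 Removing the Exponentials via Averaging

The obvious hard substitute for $f_\theta$ is $\min_i(u_i-\ln\tilde w_i)$. It can be off by $\ln k$ at every point, which is too much for a relative guarantee because $f_\theta$ may be arbitrarily small.

Random offsets remove the discrepancy altogether. By the Gumbel trick, a soft minimum is the expectation of a randomly perturbed minimum. The usual perturbations may be negative, so we subtract the smallest one from all of them. The offsets are then nonnegative, and because $\sum_i\tilde w_i=1$, the expectation is exactly $f_\theta$. A sample that preserves all hard costs therefore preserves all mixture costs. This extra randomness appears only in the analysis. Appendix A contains the complete proof.

## 4. Related Work

The closest work is Lucic et al. (2018). Their proof combines three things: a sensitivity bound for $f_\theta$, a pseudo-dimension bound taken from the Karpinski–Macintyre theorem (Anthony and Bartlett, 1999, Theorem 8.14), and a general coreset theorem for real-valued function classes (Bachem et al., 2017). We need the first only for a plain minimum. The second is replaced by Lemma 3 and a count of halfspaces. The third is replaced by one integration and the classical sampling theorem for sets.

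### 4.1 Coresets for Mixture Models

Coresets for Gaussian mixtures originate with Feldman et al. (2011). Lucic et al. (2016) use one sampling scheme for both hard and soft Bregman clustering, but prove a separate complexity bound for the soft case. Feldman et al. (2019) handle Gaussians of arbitrary shape by a different reduction, to projective clustering under the maximum distance, and their coreset sizes grow with $n$. Minima with additive offsets also occur in the coresets of Prabhu et al. (2026), where they come from linear programming duality for capacitated clustering.

### 4.2 Sources of the Techniques

The identity behind Lemma 3 is classical (Gumbel, 1954). It has been used for sampling and for estimating partition functions (Papandreou and Yuille, 2011; Hazan and Jaakkola, 2012), and its derivation from exponential random variables is standard (see Balog et al., 2017). Our contribution is to use it, with nonnegative offsets, as an exact reduction between coreset problems. We know of no earlier use of this kind.

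The other steps are known arguments, which we write out in full. Lemma 4 is a sensitivity bound in the sense of Langberg and Schulman (2010), and follows the cell-averaging calculation of Lucic et al. (2018). The count in Lemma 5 is that of Blumer et al. (1989). The passage from level sets to coresets underlies the framework of Feldman and Langberg (2011) and its refinements (Braverman et al., 2016; Feldman et al., 2020; Alishahi and Phillips, 2024).

## 5. Conclusion

Every mixture cost is an average of hard costs. A coreset for hard assignments with offsets is therefore a coreset for Gaussian mixtures, with the same error. This yields the theorem of Lucic et al. without any complexity theory for exponential functions, and with a smaller sample. We leave open the optimal dependence of the coreset size on $d$, $k$ and $\lambda$.

## Appendix A. Proving the Coreset Guarantee

### A.1 Mixture Costs by Reduction to Hard Costs

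The following lemma is the only place where the logarithm and the exponentials in $f_\theta$ appear.

**Lemma 3** *For every $\theta\in\mathfrak C_\lambda$ there is a random hard cost $g$ such that $\mathbb E\,g(x)=f_\theta(x)$ for all $x\in\mathbb R^d$.*

**Proof** Discard the components with $\tilde w_i=0$. Let $T_i$ be independent exponential random variables with rates $\tilde w_i$. Their minimum $T$ is exponential with rate $\sum_i\tilde w_i=1$. The offsets $a_i=\ln(T_i/T)$ are nonnegative, so they define a hard cost

$$g(x)=\min_i\big(a_i+u_i(x)\big)=\ln M_x-\ln T,\qquad\text{where }M_x=\min_i e^{u_i(x)}T_i .$$

For $t\ge0$,

$$\mathbb P[M_x>t]=\prod_i\exp\!\big(-t\,\tilde w_ie^{-u_i(x)}\big)=\exp\!\big(-t\,e^{-f_\theta(x)}\big).$$

Hence $M_x$ has the same distribution as $e^{f_\theta(x)}T$. Since $\ln T$ is integrable, $\mathbb E\,g(x)=\mathbb E\ln M_x-\mathbb E\ln T=f_\theta(x)$. ∎

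### A.2 Sensitivity of Hard Costs

Next we bound the share of a hard cost that one point can carry, relative to its sampling probability. Let

$$S=\frac{8(3\alpha+2k)}{\lambda^2}\le\frac{784\,k}{\lambda^2},$$

where the inequality uses $\alpha\le32k$.

**Lemma 4** *Suppose that $\phi\le2\alpha\,\mathrm{OPT}$ in Algorithm 1. Then $g(x)\le S\,q(x)\,g(\mathcal X)$ for every hard cost $g$ and every $x\in\mathcal X$.*

**Proof** The inequality $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ and the eigenvalue bound give $u_i(x)\le2u_i(y)+\|x-y\|^2/\lambda$. Since the offsets are nonnegative, any two points $x,y$ of the same cell $\mathcal X_j$ satisfy

$$g(x)\le2g(y)+\frac{\|x-y\|^2}{\lambda}\le 2g(y)+\frac2\lambda\Big(\mathrm d(x,\mathcal B)^2+\mathrm d(y,\mathcal B)^2\Big).$$

Averaging over $y\in\mathcal X_j$ and using $g\ge0$, we get

$$g(x)\le\frac{2g(\mathcal X)}{|\mathcal X_j|}+\frac2\lambda\left(\mathrm d(x,\mathcal B)^2+\frac{\phi(\mathcal X_j,\mathcal B)}{|\mathcal X_j|}\right).\tag{3}$$

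We also have $g(y)\ge\frac\lambda2\min_i\|y-\mu_i\|^2$ for every $y$, so $g(\mathcal X)\ge\frac\lambda2\mathrm{OPT}\ge\frac{\lambda\phi}{4\alpha}$. Dividing (3) by $g(\mathcal X)$ gives

$$\frac{g(x)}{g(\mathcal X)}\le\frac2{|\mathcal X_j|}+\frac{8\alpha}{\lambda^2\phi}\left(\mathrm d(x,\mathcal B)^2+\frac{\phi(\mathcal X_j,\mathcal B)}{|\mathcal X_j|}\right)\le\frac{8\,s(x)}{\lambda^2\phi}.$$

Each of the $k$ cells contains its center and is thus nonempty, so $s(\mathcal X)=(3\alpha+2k)\phi$. The right-hand side therefore equals $S\,q(x)$. ∎

### A.3 VC Dimension of the Level Sets

A family of sets *shatters* a finite set $Y$ if its members cut out all $2^{|Y|}$ subsets of $Y$. Its *VC dimension* is the largest size of a shattered set. We use two elementary facts (see Anthony and Bartlett, 1999, Chapter 3).

* If $V$ is a vector space of real functions of dimension at most $D$, the halfspaces $\{h>0\}$ with $h\in V$ have VC dimension at most $D$.
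* A family of VC dimension at most $D$ cuts out at most $(e\ell/D)^D$ subsets of any $\ell\ge D$ points (Sauer's lemma).

**Lemma 5** *Fix a function $q:\mathcal X\to\mathbb R$ and let $D=\binom{d+2}2+1$. As $g$ ranges over hard costs and $t$ over $[0,\infty)$, the sets*

$$R_{g,t}=\{x\in\mathcal X: g(x)>t\,q(x)\}$$

*form a family of VC dimension at most $2kD\log_2(3k)$.*

**Proof** Let $V$ be the space of functions on $\mathcal X$ spanned by $q$ and the polynomials of degree at most two. Then $\dim V\le D$, and

$$R_{g,t}=\bigcap_{i=1}^k\{a_i+u_i-tq>0\}$$

is an intersection of $k$ halfspaces from $V$. If $\ell\ge D$ points are shattered, it follows that $2^\ell\le(e\ell/D)^{kD}$. With $r=\ell/(kD)$, this reads $2^r\le ekr$. As $er\le3\cdot2^{r/2}$ for all $r\ge0$, we obtain $r\le2\log_2(3k)$. ∎

### A.4 Sufficient Sample Size

The last ingredient is the classical sampling theorem of Vapnik and Chervonenkis in its sharp form (Talagrand, 1994; Li et al., 2001).

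**Theorem 6 (Sampling theorem)** *Let $q$ be a probability distribution on a finite set, and let $\mathcal R$ be a family of subsets of VC dimension at most $v$, where $v\ge1$. Let $\eta,\delta'\in(0,1)$, and let $\hat q$ be the empirical distribution of $m\ge c_0\,\eta^{-2}\big(v+\ln\frac1{\delta'}\big)$ independent draws from $q$, where $c_0$ is an absolute constant. With probability at least $1-\delta'$, we have $|\hat q(R)-q(R)|\le\eta$ for all $R\in\mathcal R$.*

We can now prove the main result.

**Theorem 2** *Let $\delta,\lambda\in(0,1)$, $\varepsilon\in(0,1/2)$ and $k\in\mathbb N$. For an absolute constant $c$ and any*

$$m\ \ge\ c\cdot\frac{d^2k^3\ln(2k)+k^2\ln\frac1\delta}{\lambda^4\varepsilon^2},$$

*Algorithm 1 returns a $(k,\varepsilon)$-coreset of $\mathcal X$ with probability at least $1-\delta$.*

**Proof** By (2) and Markov's inequality, one run of $k$-means++ has cost above $2\alpha\,\mathrm{OPT}$ with probability at most $1/4$. Hence $\phi\le2\alpha\,\mathrm{OPT}$ except with probability at most $4^{-p}\le 2^{-p}/2\le\delta/2$. Condition on any outcome of steps 1–4 for which this holds. This fixes $q$.

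Apply Theorem 6 to the sets $R_{g,t}$ and the draws of step 5, with $\eta=\varepsilon/S$ and $\delta'=\delta/2$. The sample is large enough because $S=\mathcal O(k/\lambda^2)$ and, by Lemma 5, $v=\mathcal O(d^2k\ln(2k))$. Except with probability $\delta/2$,

$$|\hat q(R_{g,t})-q(R_{g,t})|\le\varepsilon/S\qquad\text{for all hard costs }g\text{ and all }t\ge0.\tag{4}$$

Fix a sample satisfying (4), and let $g$ be any hard cost. The means of $g/q$ under $q$ and $\hat q$ are $g(\mathcal X)$ and $g(\mathcal C)$, respectively. By Lemma 4, $g/q$ takes values in $[0,S\,g(\mathcal X)]$. Writing each mean as the integral of its tail gives

$$g(\mathcal X)=\int_0^{S g(\mathcal X)}q(R_{g,t})\,dt,\qquad g(\mathcal C)=\int_0^{S g(\mathcal X)}\hat q(R_{g,t})\,dt.\tag{5}$$

By (4), therefore, $|g(\mathcal C)-g(\mathcal X)|\le\varepsilon\,g(\mathcal X)$ for every hard cost $g$.

Finally, given $\theta\in\mathfrak C_\lambda$, take the random hard cost $g$ of Lemma 3. With the sample still fixed,

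$$|f_\theta(\mathcal C)-f_\theta(\mathcal X)|\le\mathbb E\,|g(\mathcal C)-g(\mathcal X)|\le\varepsilon\,\mathbb E\,g(\mathcal X)=\varepsilon f_\theta(\mathcal X).$$

The total probability of failure is at most $\delta$. ∎

### A.5 Sharpening the Dependence on $k$ and $\lambda$

The proof of the main result is complete. As Braverman et al. (2016) showed in general, a relative form of the sampling theorem makes the dependence on $S$ nearly linear. Here it gives the following bound.

**Theorem 7** *The conclusion of Theorem 2 also holds, for an absolute constant $c$, whenever*

$$m\ \ge\ c\cdot\frac{d^2k^2\ln(2k)\ln(2k/\lambda)+k\ln\frac1\delta}{\lambda^2\varepsilon^2}.$$

**Proof** In the setting of Theorem 6, let $\eta,\nu,\delta'\in(0,1/2)$ and $m\ge c_1\eta^{-2}\nu^{-1}\big(v\ln\frac1\nu+\ln\frac1{\delta'}\big)$, where $c_1$ is an absolute constant. Then, with probability at least $1-\delta'$,

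$$|\hat q(R)-q(R)|\le\eta\,\big(q(R)+\nu\big)\qquad\text{for all }R\in\mathcal R$$

(Li et al., 2001; see Har-Peled and Sharir, 2011, Theorem 2.11). Use this in place of (4), with $\eta=\varepsilon/2$, $\nu=1/S$ and $\delta'=\delta/2$. Then (5) gives

$$|g(\mathcal C)-g(\mathcal X)|\le\eta\,(1+\nu S)\,g(\mathcal X)=\varepsilon\,g(\mathcal X).$$

The rest of the proof is unchanged. ∎
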